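# SecSPO+: Optimal Linear Heterogeneity Bounds for Decision-focused Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In decision-focused federated learning, clients share a predictor but solve different downstream problems. Ziliaskopoulos, Vinel and Wang proved that their regularized surrogate RSPO+ differs between two clients by $O(c_d/\lambda+\sqrt{\delta/\lambda}+\delta)$. Here $c_d$ is the objective shift, $\delta$ is the Hausdorff distance between the feasible sets, and $\lambda$ is the smoothing parameter. We introduce **SecSPO+**, which replaces the tangent in RSPO+ by a secant. It remains a convex, Fisher consistent surrogate that controls regret, and it is smooth for $\lambda>0$. Its point-wise discrepancy is $O(c_d+\delta_N+\lambda\delta)$ for every $\lambda\ge0$, where $\delta_N\le\delta$ is the Hausdorff distance up to translation. Among convex regret surrogates that do not penalize predictions with decision margin $\gamma$, the best possible discrepancy is $\Theta(\min\{1,(c_d+\delta)/\gamma\})$, and SecSPO+ attains it. For RSPO+ itself, the earlier point-wise rate is tight in the worst case. We nevertheless prove linear bounds, with no negative power of $\lambda$, for its cross-client regret guarantee and for its risk under smooth noise.

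## 1 Introduction

Decision-focused learning (DFL) judges a predicted cost vector $\hat c$ by the decision it induces in $\min_{w\in S}\hat c^Tw$. The standard convex surrogate for the resulting regret is SPO+ [3]. Federated learning (FL) lets organizations train one predictor without pooling their records [12]. When the two are combined, client $i$ has its own costs $c_i$ and feasible set $S_i$, and the value of collaboration depends on how much the loss changes from one client to another.

On polyhedra, SPO+ can change by a constant under an arbitrarily small perturbation [2]. The main heterogeneity result of Ziliaskopoulos, Vinel and Wang [1, Theorem 3] repairs this by smoothing. For bounded data and $0<\lambda\le1$, their RSPO+ loss satisfies
$$
|\ell_i^\lambda-\ell_j^\lambda|=O\big(c_d/\lambda+\sqrt{\delta/\lambda}+\delta\big).\tag{1}
$$
Smoothing also adds a bias of order $\lambda$. Even at the best $\lambda$, their cross-client regret guarantee [1, Appendix A.2] therefore has an error of order $\sqrt{c_d}+\delta^{1/3}$.

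The unstable part of both losses is a derivative of the optimal value function. The optimal values themselves are Lipschitz in the cost and in the feasible set, so we work with values alone. Our contributions are:

- We define **SecSPO+** and prove a dimension-free, point-wise discrepancy bound that is linear in both shifts and holds down to $\lambda=0$ (Theorem 1). It yields a federated training guarantee for each individual client (Theorem 3).
- We strengthen the guarantees for the **unmodified RSPO+** loss (Theorem 2). Its cross-client regret error becomes $O(c_d+\delta_N+\lambda)$. This covers the deployed linear programming (LP) decision without the exact-regularization condition required in [1].
- We prove **matching lower bounds**. Improving the worst-case rate (1) requires changing the loss (Proposition 3), and no convex surrogate with the same margin requirement beats SecSPO+ by more than a constant (Theorem 4).

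## 2 Related Work

**Decision-Focused Learning and Surrogate Losses.** Elmachtoub and Grigas [3] introduced SPO+. We use an intermediate nonconvex bound from their derivation, denoted $J^0$ below, and we adapt their symmetry argument for Fisher consistency. Finite differences of optimal values appear in black-box differentiation [5] and in the perturbation gradient losses of Gupta and Huang [4]. The latter approximate a derivative at the predicted cost and are Lipschitz but nonconvex. Our secants meet at the true cost, which preserves convexity.

In information-geometric terms, SecSPO+ is a scaled skew Jensen divergence. Replacing the tangent of a Bregman divergence by a chord is a known construction [6, 7]. What we add is a choice of endpoints that preserves the decision guarantees, together with the heterogeneity analysis. Our margin follows the distance to degeneracy of [10], and our treatment of noise uses integration by parts, as in [9]. Tan et al. [8] study consistency and generalization for a related quadratically regularized surrogate on a single feasible set.

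**Federated Learning under Heterogeneity.** The closest results are (1) and the SPO+ bounds of Ziliaskopoulos and Vinel [2], who use the shape distance $\delta_N$. Their rate is $O(c_d+\delta_N+D_{\min})$ in general, with $D_{\min}$ the smaller diameter, and $O(c_d+\sqrt{\delta_N})$ for strongly convex sets. Both papers bound the value terms of the loss linearly and lose the linear rate in a decision term. Our Lemma 1 extends their estimates for the value terms. Analyses of local SGD usually assume similar client gradients [11], whereas Theorem 3 uses only similar loss values.

## 3 Method

All norms are Euclidean, and proofs are deferred to the Appendix.

**Assumption 1.** Every feasible set $S\subset\mathbb R^d$ is nonempty, compact and convex.

Write $D$ for the diameter of $S$ and $R=\max_{w\in S}\|w\|$. For $\lambda\ge0$, let
$$
F(u)=F_{\lambda,S}(u)=\max_{w\in S}\Big\{u^Tw-\tfrac\lambda2\|w\|^2\Big\},
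$$
and let $W(u)$ be a maximizer. For $\lambda>0$, this is the projection $\Pi_S(u/\lambda)$. For $\lambda=0$, $F$ is the support function $\xi_S$, and $W$ is any fixed Borel selection. Given a cost $c$ and a prediction $\hat c$, put
$$
r=c-\hat c,\qquad u(s)=-c+sr,\qquad \phi(s)=F(u(s)).
$$
The RSPO+ loss of [1], which is SPO+ when $\lambda=0$, is
$$
\ell^\lambda_S(c,\hat c)=\phi(2)-\phi(0)-2r^TW(-c).\tag{2}
$$
Let $z^\star=\min_{w\in S}c^Tw$. The regret of the LP decision, with ties broken adversarially, and that of the regularized decision are
$$
\mathrm{Reg}=\max\Big\{c^T\hat w:\hat w\in\arg\min_{w\in S}\hat c^Tw\Big\}-z^\star,
\qquad
\mathrm{Reg}^\lambda=c^TW(-\hat c)-z^\star .
$$

A subscript $i$ denotes evaluation at $(c_i,S_i)$ and a common prediction $\hat c$. For two clients, define
$$
c_d=\|c_i-c_j\|,\qquad \delta=d_H(S_i,S_j),\qquad \delta_N=\min_{z\in\mathbb R^d}d_H(S_i,S_j+z),
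$$
and set $C=\max\{\|c_i\|,\|c_j\|\}$, $D_{\min}=\min\{D_i,D_j\}$ and $R_{\max}=\max\{R_i,R_j\}$.

### 3.1 SecSPO+

The quantity $r^TW(-c)$ in (2) is the slope of a tangent to $\phi$ at $0$. For a width $h>0$, we replace it by a backward secant slope and extend the forward secant by the same amount:
$$
\boxed{\;L^{\lambda,h}_S(c,\hat c)=2\left[\frac{\phi(2+h)-\phi(0)}{2+h}-\frac{\phi(0)-\phi(-h)}{h}\right].\;}
$$
The two outer evaluation points are $-\hat c\pm(1+h)r$, and this symmetry preserves consistency. Throughout, $K=1+1/h$.

**Proposition 1 (Characteristics of SecSPO+).** Let $\lambda\ge0$ and $h>0$.

(a) $L^{\lambda,h}_S$ vanishes at $\hat c=c$, and it is convex and $2D$-Lipschitz in $\hat c$, with subgradient
$$
-2\big[W(-\hat c+(1+h)r)-W(-\hat c-(1+h)r)\big].\tag{3}
$$
For $\lambda>0$, it is $4(1+h)/\lambda$-smooth in $\hat c$.

(b) It lies between two RSPO+ values:
$$
0\le\ell^\lambda_S(c,\hat c)\le L^{\lambda,h}_S(c,\hat c)\le\tfrac{2}{2+h}\,\ell^\lambda_S(c+hr,\hat c).
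$$

(c) If a random cost $c$ is integrable and centrally symmetric about $m$, then $\hat c=m$ minimizes $\mathbb E L^{\lambda,h}_S(c,\hat c)$. If $c$ also has full support, every minimizer induces the same set of LP decisions as $m$.

(d) For all $\lambda_1,\lambda_2\ge0$, we have $|L^{\lambda_1,h}_S-L^{\lambda_2,h}_S|\le KR^2|\lambda_1-\lambda_2|$.

A gradient thus takes two oracle calls. By (b), the regret and decision-error bounds of [1] carry over to SecSPO+. Part (d) has no term in $|1/\lambda_1-1/\lambda_2|$, unlike [1, Proposition 4], so $\lambda$ may be annealed to zero.

**Proposition 2 (Regret of the LP decision).** For every $\lambda\ge0$,
$$
\mathrm{Reg}\le\ell^\lambda_S+\tfrac23\lambda R^2\le L_S^{\lambda,h}+\tfrac23\lambda R^2 .
$$
The constant $2/3$ in the first inequality is sharp.

### 3.2 Heterogeneity Bounds and Federated Training

**Theorem 1 (SecSPO+ loss discrepancy under heterogeneity).** For any two clients, any $\hat c$, any $\lambda\ge0$ and any $h>0$,
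$$
\boxed{\;|L_i^{\lambda,h}-L_j^{\lambda,h}|\le H(h):=2KD_{\min}c_d+4\big(KC+\|\hat c\|\big)\delta_N+12K\lambda R_{\max}\delta .\;}
$$

The width $h$ adds no bias term in Proposition 2 and does not affect consistency, so it can stay fixed as $\lambda\to0$. Its price is a larger loss, as bounded in Proposition 1(b). Section 4 shows that such a price is unavoidable.

| | SPO+ [2] | RSPO+ [1] | SecSPO+ ($h=1$) |
|---|---|---|---|
| Order of discrepancy bound | $c_d+\delta_N+D_{\min}$ | $c_d/\lambda+\sqrt{\delta/\lambda}+\delta$ | $c_d+\delta_N+\lambda\delta$ |
| Vanishes at homogeneity | No | For fixed $\lambda>0$ | Uniformly in $\lambda\in[0,1]$ |
| Lipschitz in the feasible set | No | No | Yes |
| Smoothness in $\hat c$ | None | $4/\lambda$ | $8/\lambda$ |

*Table 1: Point-wise bounds for general compact convex sets.*

Secants are also a proof device. They give the following results for RSPO+ and SPO+, with no change to training.

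**Theorem 2 (Linear bounds for RSPO+).** Let $\lambda\ge0$.

(a) *Regret transfer.* With $\Gamma=D_{\min}c_d+(2C+4\|\hat c\|)\delta_N$,
$$
\mathrm{Reg}_i\le\ell^\lambda_j+\Gamma+\tfrac23\lambda R_j^2,
\qquad
\mathrm{Reg}^\lambda_i\le\ell^\lambda_j+\Gamma+\tfrac12\lambda R_i^2+12\lambda R_{\max}\delta .
$$

(b) *Point-wise discrepancy.* For every $h>0$,
$$
|\ell_i^\lambda-\ell_j^\lambda|\le H(h)+\tfrac2h\big[\phi_i(h)-2\phi_i(0)+\phi_i(-h)\big].
$$
The bracket is zero if one point of $S_i$ is LP-optimal for every cost within distance $h\|c_i-\hat c\|+\lambda R_i$ of $c_i$.

(c) *Risk discrepancy.* For $k\in\{i,j\}$, let $c_k$ be distributed as $m_k+\zeta$, where $\zeta$ has a $C^1$ density $p$ with $\int(1+\|\zeta\|^2)(p+\|\nabla p\|)\,d\zeta<\infty$. Then
$$
|\mathbb E\ell_i^\lambda-\mathbb E\ell_j^\lambda|\le\kappa\big(D_{\min}\|m_i-m_j\|+\delta_N+\lambda R_{\max}\delta\big),
$$
where $\kappa$ depends only on $p$ and an upper bound on $\|m_i\|,\|m_j\|,\|\hat c\|$. For $\zeta\sim\mathcal N(0,\sigma^2I)$, put $\rho^2=\max_k\mathbb E\|c_k-\hat c\|^2$ and $\bar C^2=\max_k\mathbb E\|c_k\|^2$. Then
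$$
|\mathbb E\ell_i^\lambda-\mathbb E\ell_j^\lambda|\le\frac\rho\sigma\big(2D_{\min}\|m_i-m_j\|+7\bar C\delta_N+15\lambda R_{\max}\delta\big).
$$

Averaging (a) over $j$ bounds each client's regret by the federated RSPO+ loss plus $O(c_d+\delta_N+\lambda)$. For small $\lambda$, this replaces the error $\sqrt{c_d}+\delta^{1/3}$ of [1] by $c_d+\delta_N$. Part (b) needs a margin at only one of the two clients. Part (c) can be applied conditionally on the covariates, and it gives a linear rate even for SPO+ on polyhedra.

**Theorem 3 (Federated training, short form).** For bounded linear predictors and fixed $h$, run $T$ steps of projected local SGD on SecSPO+ with step size $\Theta(T^{-1/2})$ and $\lambda=O(T^{-1/2})$. For every client $i$, the expected LP regret of the averaged model is at most
$$
\min_\Theta\mathbb E L^{0,h}_{S_i}(c,\Theta x)+2\bar\varepsilon_i+O(T^{-1/2}).
$$
Here $\bar\varepsilon_i$ is linear in the objective, feasible-set and covariate shifts from client $i$. The bound does not depend on the number of local steps between communications.

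The full statement is in Appendix A.

## 4 Hard Instances

We test the bounds on explicit planar problems, which embed in every dimension $d\ge2$. Call an instance *normalized* if $S$ lies in the unit ball, $\frac12\le\|c\|\le1$ and $\|\hat c\|\le1$. For a real-valued loss $\Lambda$, define
$$
\Omega_\Lambda(c_d,\delta)=\sup|\Lambda_S(c,\hat c)-\Lambda_{S'}(c',\hat c)|,
$$
where the supremum is over normalized instances with $\|c-c'\|\le c_d$ and $d_H(S,S')\le\delta$.

### 4.1 Segments: the RSPO+ Rate Is Tight

**Proposition 3.** For $0<\lambda\le1$ and $0<c_d,\delta\le\frac12$,
$$
\Omega_{\ell^\lambda}(c_d,0)\ge2\min\{1,c_d/\lambda\},\qquad
\Omega_{\ell^\lambda}(0,\delta)\ge\sqrt2\,\min\{1,\sqrt{\delta/\lambda}\}.
$$

### 4.2 Triangles: SecSPO+ Is Optimal

Stability alone is easy to obtain. On normalized instances, the loss $2\|c-\hat c\|$ is Lipschitz and bounds the regret, but it also penalizes errors that have no effect on the decision. A meaningful comparison must exclude such losses.

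SPO+ is zero exactly when the selected optimizer for $c$ is also optimal for $2\hat c-c$. We therefore call $\hat c$ **$\gamma$-safe** if one point of $S$ is LP-optimal for every cost within distance $\gamma$ of $c$ or of $2\hat c-c$. A loss $\Lambda$ is **$\gamma$-admissible** if, on normalized instances,

1. it is convex in $\hat c$;
2. $\Lambda\ge\mathrm{Reg}-\frac18$;
3. $\Lambda\le\frac18$ at every $\gamma$-safe prediction.

The slack of $\frac18$ allows for biased and smoothed losses.

**Theorem 4 (Optimal discrepancy).** Let $d\ge2$, $0<\gamma\le\frac18$ and $c_d,\delta\ge0$. Then
$$
\frac16\min\Big\{1,\frac{c_d+\delta}{\gamma}\Big\}
\le\inf_{\Lambda\ \gamma\text{-admissible}}\Omega_\Lambda(c_d,\delta)
\le21\min\Big\{1,\frac{c_d+\delta}{\gamma}\Big\}.
$$
SecSPO+ with $h=\gamma/4$ and any $0\le\lambda\le\gamma/2$ satisfies the upper bound for all $c_d,\delta$ simultaneously.

RSPO+ with $0<\lambda\le\gamma/2$ is also admissible, by Propositions 1(b) and 2. For $\delta\le\gamma$, however, its discrepancy is at least $\sqrt{\delta/\gamma}$, while the optimal order is $\delta/\gamma$. The gain therefore persists when both losses are held to the same margin.

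## 5 Conclusions

A convex, smooth and consistent decision-focused surrogate can depend linearly on both objective and feasible-set shift, uniformly as its smoothing vanishes. SecSPO+ achieves this with optimal dependence on the decision margin. The same argument removes the conflict between bias and heterogeneity from the regret guarantee for RSPO+.

**Limitations.** Our results are theoretical, and we report no experiments. They bound loss values and do not improve bounds on gradient dissimilarity. Theorem 3 assumes linear predictors and compares with the best SecSPO+ risk, which can exceed the best regret. The constants in Theorem 4 are not optimized.

# Appendix

## A Additional Results: Convergence of Federated SecSPO+

Client $j$ has a feasible set with $D_j\le D$ and $R_j\le R$, and a distribution $\mathcal D_j$ on pairs $(x,c)$ with $\|x\|\le X$ and $\|c\|\le C$. Predictions are $\Theta x$. The matrix $\Theta$ ranges over a compact convex set $\mathcal T$ of Frobenius diameter $D_\Theta$, on which $\|\Theta\|_{\rm op}\le M$. Put $G=2DX$ and
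$$
\mathcal R_j^\lambda(\Theta)=\mathbb E_{\mathcal D_j}L^{\lambda,h}_{S_j}(c,\Theta x),
$$
$$
\varepsilon_{ij}=2D\inf\mathbb E\big[K\|c_i-c_j\|+M\|x_i-x_j\|\big]+4(KC+MX)\,\delta_N(S_i,S_j),
$$
where the infimum is over couplings of $\mathcal D_i$ and $\mathcal D_j$. Fix weights $q_j\ge0$ summing to one, and let $\bar\varepsilon_i=\sum_jq_j\varepsilon_{ij}$.

Fix deterministic schedules $\eta_t>0$ and $0\le\lambda_{j,t}\le\lambda_t$ for $0\le t<T$. At step $t$, client $j$ draws a fresh sample. It updates its model $\Theta_t^j\in\mathcal T$ by a projected subgradient step of size $\eta_t$ on $L^{\lambda_{j,t},h}_{S_j}$, using (3). After any step, the server may replace all models by their $q$-weighted average. The output is
$$
\hat\Theta=\frac{\sum_t\eta_t\sum_jq_j\Theta_t^j}{\sum_t\eta_t}.
$$

**Theorem 3 (Full statement).** For every client $i$, including one with $q_i=0$, the expected LP regret of $\hat\Theta$ on a fresh sample from $\mathcal D_i$ is at most $\mathbb E\mathcal R_i^0(\hat\Theta)$, and
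$$
\mathbb E\mathcal R_i^0(\hat\Theta)\le\min_{\mathcal T}\mathcal R_i^0+2\bar\varepsilon_i+
\frac{D_\Theta^2+G^2\sum_t\eta_t^2+4KR^2\sum_t\eta_t\lambda_t}{2\sum_t\eta_t}.
$$

*Proof.* The first claim is Proposition 2 with $\lambda=0$.

Under any coupling, apply Theorem 1 with $\lambda=0$ at the prediction $\Theta x_i$. Changing the prediction to $\Theta x_j$ costs at most $2DM\|x_i-x_j\|$, by Proposition 1(a). Taking expectations and using Proposition 1(d) gives
$$
\sup_{\mathcal T}\big|\mathcal R_j^{\lambda_{j,t}}-\mathcal R_i^0\big|\le\varepsilon_{ij}+KR^2\lambda_t.\tag{4}
$$

Let $\Theta^\star$ minimize $\mathcal R_i^0$, and put $\Phi_t=\sum_jq_j\mathbb E\|\Theta_t^j-\Theta^\star\|_F^2$. Neither projection nor averaging increases this quantity. The stochastic subgradients are unbiased and have norm at most $G$. Convexity, followed by two uses of (4), gives
$$
\Phi_{t+1}\le\Phi_t-2\eta_t\sum_jq_j\mathbb E\big[\mathcal R_i^0(\Theta_t^j)-\mathcal R_i^0(\Theta^\star)\big]+4\eta_t(\bar\varepsilon_i+KR^2\lambda_t)+\eta_t^2G^2 .
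$$
Sum over $t$, use $\Phi_0\le D_\Theta^2$, and apply Jensen's inequality to $\hat\Theta$. ∎

## B Proofs and Derivations

We use four direct consequences of the definition of $F$.

- **(F1)** $W(u)\in\partial F(u)$. Hence $\phi$ is convex and $r^TW(u(s))\in\partial\phi(s)$.
- **(F2)** A point $w\in S$ attains $F(u)$ if and only if it is LP-optimal for the cost $-u+\lambda w$. This is the first-order optimality condition.
- **(F3)** If $\lambda_1\ge\lambda_2\ge0$, then $0\le F_{\lambda_2,S}-F_{\lambda_1,S}\le(\lambda_1-\lambda_2)R^2/2$.
- **(F4)** With $v=W(-c)$, we have $\ell^\lambda_S=F(c-2\hat c)+(2\hat c-c)^Tv+\frac\lambda2\|v\|^2$.

We also use the expanded form
$$
L^{\lambda,h}_S=\frac{2}{2+h}\phi(2+h)+\frac2h\phi(-h)-\frac{4K}{2+h}\phi(0).\tag{5}
$$

### Proof of Proposition 1: Characteristics of SecSPO+

**(a)** In (5), $\phi(0)$ does not depend on $\hat c$. The other two terms are positive multiples of $F$ at affine functions of $\hat c$. This gives convexity, and (F1) gives (3). The norm of (3) is at most $2D$, and $\phi$ is constant when $\hat c=c$. For $\lambda>0$, the map $W$ is $1/\lambda$-Lipschitz. Hence (3) is Lipschitz in $\hat c$ with constant $2((2+h)+h)/\lambda$.

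**(b)** Nonnegativity of $\ell_S^\lambda$ follows from (F1). Convexity of $\phi$ gives
$$
\frac{\phi(2+h)-\phi(0)}{2+h}\ge\frac{\phi(2)-\phi(0)}2,\qquad
\frac{\phi(0)-\phi(-h)}h\le r^TW(-c),
$$
so $L_S^{\lambda,h}\ge\ell_S^\lambda$. For the upper bound, let
$$
\psi(s)=\phi(s)-\phi(-h)-(s+h)\,r^TW(u(-h)).
$$
Then $\psi\ge0$, $\psi(-h)=0$ and $\psi(2+h)=\ell^\lambda_S(c+hr,\hat c)$. Since $\phi-\psi$ is affine, we may replace $\phi$ by $\psi$ in (5). Dropping the nonpositive last term proves the claim.

**(c)** Write $c=m+\zeta$. At $\hat c=m$, the arguments of $W$ in (3) are $-m\pm(1+h)\zeta$, which have the same law. The expected subgradient is zero, so $m$ is a minimizer.

Suppose $c$ has full support and $m+\Delta$ is also a minimizer. The risk is then constant on the segment between them. The two convex terms in (5) have nonnegative midpoint gaps along this segment, so both gaps vanish almost surely. For the second term, this says
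$$
F(y)+F(y+h\Delta)=2F(y+h\Delta/2)\quad\text{at }y=-m-(1+h)\zeta.
$$
By continuity and full support, the identity holds for all $y$. Thus $k\mapsto F(kh\Delta/2)$ is affine on the integers, and $F(kh\Delta)+F(-kh\Delta)=2F(0)$. Divide by $kh$, let $k\to\infty$ and use (F3) to get $\xi_S(\Delta)+\xi_S(-\Delta)=0$. So $\Delta^Tw$ is constant on $S$, and $m+\Delta$ has the same LP solutions as $m$.

**(d)** The positive coefficients in (5) sum to $4K/(2+h)\le2K$, which is also the magnitude of the negative one. By (F3), the three changes in $\phi$ lie in a common interval of length $R^2|\lambda_1-\lambda_2|/2$. The claim follows. ∎

### Proof of Proposition 2: Regret of the LP Decision

Let $J^\lambda=\phi(0)-2\phi(1)+\phi(2)$. We prove two chains, which are used again below:
$$
\mathrm{Reg}\le J^0\le\ell^\lambda_S+\tfrac23\lambda R^2,\qquad
\mathrm{Reg}^\lambda-\tfrac12\lambda R^2\le J^\lambda\le\ell^\lambda_S.\tag{6}
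$$

Let $\hat w$ be any point attaining $F(-\hat c)$. Then
$$
\phi(0)\ge-z^\star-\tfrac\lambda2R^2,\quad
-2\phi(1)=2\hat c^T\hat w+\lambda\|\hat w\|^2,\quad
\phi(2)\ge(c-2\hat c)^T\hat w-\tfrac\lambda2\|\hat w\|^2 .
$$
Adding gives $J^\lambda\ge c^T\hat w-z^\star-\frac\lambda2R^2$. This proves both left inequalities in (6), the first by taking $\lambda=0$. By (F1),
$$
\ell_S^\lambda-J^\lambda=2\big[\phi(1)-\phi(0)-r^TW(-c)\big]\ge0.
$$

For the remaining inequality, let $v=W(-c)$ and let $w^\star$ be LP-optimal for $c$. Using $\xi_S(-\hat c)\ge-\hat c^Tv$, (F3) and (F4),
$$
\begin{aligned}
J^0&\le-c^Tw^\star+2\hat c^Tv+F(c-2\hat c)+\tfrac\lambda2R^2\\
&=\ell^\lambda_S+c^T(v-w^\star)-\tfrac\lambda2\|v\|^2+\tfrac\lambda2R^2 .
\end{aligned}
$$
By (F2), $c^T(v-w^\star)\le\lambda v^T(w^\star-v)\le\lambda(R\|v\|-\|v\|^2)$. Since $R\|v\|-\frac32\|v\|^2\le R^2/6$, this completes (6). The comparison with SecSPO+ is Proposition 1(b).

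For sharpness, take $\lambda>0$, $S=\mathrm{conv}\{0,e_1,e_2\}$, $c=\lambda(-\frac13,1)$ and $\hat c=0$. Then $R=1$, $v=e_1/3$ and $F(c)=\lambda/2$. Hence $\ell^\lambda_S=2\lambda/3$, while $\mathrm{Reg}=4\lambda/3$. ∎

### Proof of Theorem 1: SecSPO+ Heterogeneity Bound

**Lemma 1 (Stability of balanced combinations).** Let $Q=\sum_ka_k\phi(s_k)$ be a finite sum with $\sum_ka_k=\sum_ka_ks_k=0$. Put
$$
A_0=\sum_k|a_k|,\qquad A_1=\sum_k|a_k||s_k-1|,\qquad A_2=\sum_k|a_k||s_k| .
$$
Then
$$
|Q_i-Q_j|\le\tfrac12A_1D_{\min}c_d+(A_1C+A_2\|\hat c\|)\delta_N+3A_0\lambda R_{\max}\delta .
$$

*Proof.* **Step 1: objective shift.** Fix $S$. By (F1), $F(u)-F(u')$ lies between $W(u')^T(u-u')$ and $W(u)^T(u-u')$. It therefore equals $w^T(u-u')$ for some $w\in S$. Since $u(s)=(s-1)c-s\hat c$, there are points $w_k\in S$ with
$$
Q(c_i)-Q(c_j)=\sum_kb_kw_k^T(c_i-c_j),\qquad b_k=a_k(s_k-1).
$$
The $b_k$ sum to zero, so their positive and negative parts each have mass $A_1/2$. Thus $\sum_kb_kw_k$ is $A_1/2$ times a difference of two points of $S$. The change in $Q$ is at most $\frac12A_1Dc_d$.

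**Step 2: set shift.** Fix $c\in\{c_i,c_j\}$, and choose $z$ attaining $\delta_N$. Then $\|z\|=d_H(S_j,S_j+z)\le\delta+\delta_N$. Define
$$
E(u)=F_i(u)-F_j(u)-u^Tz .
$$
For $w=W_i(u)$, choose $w'\in S_j$ with $\|w-w'-z\|\le\delta_N$. Then $\|w-w'\|\le3\delta$, and
$$
E(u)\le u^T(w-w'-z)+\tfrac\lambda2(\|w'\|^2-\|w\|^2)\le\delta_N\|u\|+3\lambda R_{\max}\delta .
$$
Exchanging the clients and replacing $z$ by $-z$ gives
$$
|E(u)|\le\beta(u):=\delta_N\|u\|+3\lambda R_{\max}\delta.\tag{7}
$$
Because $\sum_ka_ku(s_k)=0$, the change in $Q$ equals $\sum_ka_kE(u(s_k))$. Also $\|u(s_k)\|\le|s_k-1|C+|s_k|\|\hat c\|$. By (7), the change is at most $(A_1C+A_2\|\hat c\|)\delta_N+3A_0\lambda R_{\max}\delta$.

**Combining.** Change the cost on the set of smaller diameter, and then change the set. ∎

The combination (5) satisfies both balance conditions. It has $A_0=8K/(2+h)\le4K$, $A_2=4$ and
$$
A_1=\frac{2(1+h)}{2+h}+\frac{2(1+h)}h+\frac{4K}{2+h}=4K .
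$$
Lemma 1 now gives Theorem 1. ∎

### Proof of Theorem 2: Linear Bounds for RSPO+

**(a)** The combination $J^\lambda$ is balanced, with $(A_0,A_1,A_2)=(4,2,4)$. Lemma 1 gives
$$
J_i^0\le J_j^0+\Gamma,\qquad J_i^\lambda\le J_j^\lambda+\Gamma+12\lambda R_{\max}\delta.
$$
Apply the left inequalities of (6) to client $i$ and the right inequalities to client $j$.

**(b)** Define
$$
U^+=\phi(2)-\phi(0)-\tfrac2h[\phi(0)-\phi(-h)],\qquad
U^-=\phi(2)-\phi(0)-\tfrac2h[\phi(h)-\phi(0)].
$$
By (F1), $U^-\le\ell^\lambda\le U^+$ for each client. Both four-term sums are balanced, with $A_0\le4K$, $A_1\le4K$ and $A_2=4$. So $|U_i^\pm-U_j^\pm|\le H(h)$, and
$$
|\ell_i^\lambda-\ell_j^\lambda|\le\max\{U_j^+-U_i^-,\;U_i^+-U_j^-\}\le H(h)+U_i^+-U_i^- .
$$
This is the stated bound. Under the margin condition, the given point $w$ is LP-optimal for $-u(s)+\lambda w$ whenever $|s|\le h$. By (F2), it attains $\phi_i(s)$ throughout $[-h,h]$, so $\phi_i$ is affine there.

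**(c)** We again change the cost on the set of smaller diameter, and then change the set.

*Objective shift.* By (F1), $0\le\ell^\lambda_S\le2D\|c-\hat c\|$. Put $m_t=m_j+t(m_i-m_j)$ and integrate the derivative of $p(c-m_t)$ in $t$. The change in risk is at most
$$
2D_{\min}\int_0^1\!\!\int\|m_t+\zeta-\hat c\|\,\big|\nabla p(\zeta)^T(m_i-m_j)\big|\,d\zeta\,dt.\tag{8}
$$

*Set shift.* Fix $m\in\{m_i,m_j\}$ and let $f(c)=p(c-m)$. Both value functions are differentiable almost everywhere, with gradient $W$. The linear term $u^Tz$ cancels in (2). Thus, for almost every $c$,
$$
\ell^\lambda_{S_i}(c,\hat c)-\ell^\lambda_{S_j}(c,\hat c)=E(c-2\hat c)-E(-c)+2\,\nabla_c[E(-c)]^T(c-\hat c).
$$
The function $E$ is Lipschitz. By the moment condition, the vector field $E(-c)(c-\hat c)f(c)$ and its weak derivatives are integrable, so integration by parts has no boundary term. By (7), the change in risk is at most
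$$
\mathbb E\big[\beta(c-2\hat c)+\beta(c)\big]+2\int\beta(c)\,\big|\mathrm{div}\big((c-\hat c)f(c)\big)\big|\,dc.\tag{9}
$$
The divergence is bounded in absolute value by $d\,f+\|c-\hat c\|\|\nabla f\|$. The moment condition, applied to (8) and (9), proves the general claim.

*Gaussian constants.* Here $\nabla p(\zeta)=-\zeta p(\zeta)/\sigma^2$, and $\mathbb E\|m_t+\zeta-\hat c\|^2\le\rho^2$ by convexity. By Cauchy–Schwarz, (8) is at most $2D_{\min}\|m_i-m_j\|\rho/\sigma$. Next,
$$
\frac{\mathrm{div}((c-\hat c)f)}{f}=d-\frac{\|\zeta\|^2}{\sigma^2}-\frac{(m-\hat c)^T\zeta}{\sigma^2}
$$
has second moment $2d+\|m-\hat c\|^2/\sigma^2\le2\rho^2/\sigma^2$. Also $\beta(c-2\hat c)\le\beta(c)+2\delta_N\|c-\hat c\|$. Hence (9) is at most
$$
2\rho\delta_N+\big(2+2\sqrt2\,\rho/\sigma\big)\big(\bar C\delta_N+3\lambda R_{\max}\delta\big).
$$
The stated constants follow from $\sigma\le\rho$, $\sigma\le\bar C$ and $2+2\sqrt2\le5$. ∎

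### Proof of Proposition 3: Tightness for RSPO+

Take $\hat c=e_1$. In every instance below, $0\in S$ and $(c-2\hat c)^Tw\le0$ on $S$. The first term of (F4) is therefore zero.

*Objective shift.* Let $S=\mathrm{conv}\{0,e_1\}$, $c_i=(0,\frac12)$ and $c_j=(-c_d,\frac12)$. Then $W(-c_i)=0$ and $W(-c_j)=\min\{1,c_d/\lambda\}e_1$. By (F4), $\ell_i^\lambda=0$ and $\ell_j^\lambda\ge2\min\{1,c_d/\lambda\}$.

*Set shift.* Let $c=e_2$, $a=\sqrt{\min\{1,\delta/\lambda\}/2}$ and $v=(a,-\delta)$. Take $S_i=\mathrm{conv}\{0,ae_1\}$ and $S_j=\mathrm{conv}\{0,v\}$. Both lie in the unit ball, and their Hausdorff distance is $\delta$. We have $W_i(-c)=0$. Since
$$
\lambda\|v\|^2=\lambda a^2+\lambda\delta^2\le\delta=-c^Tv,
$$
we also have $W_j(-c)=v$. By (F4), $\ell_i^\lambda=0$ and $\ell_j^\lambda\ge2a$. ∎

### Proof of Theorem 4: Optimal Discrepancy

**Upper bound.** Let $h=\gamma/4$ and $\lambda\le\gamma/2$. Admissibility conditions 1 and 2 follow from Propositions 1(a) and 2.

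For condition 3, suppose $\hat c$ is $\gamma$-safe, with optimal point $w$. The costs for which $w$ is optimal form a convex set. This set therefore contains the $\gamma$-neighborhood of the segment $\{-u(s):0\le s\le2\}$. For $s\in[-h,2+h]$, the cost $-u(s)+\lambda w$ is within $h\|r\|+\lambda\le2h+\lambda\le\gamma$ of that segment. By (F2), $\phi$ is affine on $[-h,2+h]$, and the loss is zero.

Now $K\le33/(8\gamma)$ and $\lambda\le1/16$, so Theorem 1 gives
$$
\Omega_L(c_d,\delta)\le4Kc_d+\big(4K+4+\tfrac34K\big)\delta\le21(c_d+\delta)/\gamma .
$$
Also $0\le L\le2D\|r\|\le8$, so $\Omega_L\le8$. These two estimates prove the upper bound.

**Lower bound.** Let $\Lambda$ be $\gamma$-admissible. We may assume $\epsilon=\max\{c_d,\delta\}>0$. Put $\tau=5\gamma/4\le5/32$ and
$$
c_x=(-x,\tfrac45),\qquad v_y=(\tfrac45,-y),\qquad S_y=\mathrm{conv}\{v_y,-v_y,e_2\},\qquad \hat c_\pm=(\mp\tfrac9{10},-\tfrac1{10}).
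$$
For $t\in[-\tau,\tau]$, let $P_t=(c_t,S_0)$ if $c_d\ge\delta$, and $P_t=(c_0,S_t)$ otherwise. All these instances are normalized. Moving from $P_t$ to $P_{t'}$ changes only the cost or only the set, by at most $|t-t'|$.

*Step 1: two safe predictions.* At $P_\tau$, we have $x,y\ge0$ and $x+y=\tau$. The cost $c_x$ takes the values $-\gamma$, $\gamma$ and $\frac45$ at $v_y$, $-v_y$ and $e_2$.

The cost $2\hat c_+-c_x=(x-\frac95,-1)$ takes the value $-1$ at $e_2$. Its value at $v_y$ is at most
$$
-\tfrac{36}{25}+\tau\le-\tfrac54\le-1-2\gamma,
$$
and its value at $-v_y$ is positive.

For both costs, $v_y$ thus beats the other vertices by at least $2\gamma$. Since $D\le2$, it stays optimal under perturbations of norm at most $\gamma$. So $\hat c_+$ is $\gamma$-safe at $P_\tau$. Reflecting the first coordinate shows that $\hat c_-$ is $\gamma$-safe at $P_{-\tau}$.

*Step 2: a bad midpoint.* At $P_\tau$, the prediction $(\hat c_++\hat c_-)/2=(0,-\frac1{10})$ selects $e_2$, whose regret exceeds $\frac45$. By the three admissibility conditions,
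$$
\Lambda(P_\tau,\hat c_-)\ge2\big(\tfrac45-\tfrac18\big)-\tfrac18,\qquad \Lambda(P_{-\tau},\hat c_-)\le\tfrac18 .
$$
These two values differ by more than $1$.

*Step 3: subdivision.* Divide $[-\tau,\tau]$ into $n=\lceil2\tau/\epsilon\rceil$ equal intervals. Across at least one of them, $\Lambda(P_t,\hat c_-)$ changes by at least $1/n$, so $\Omega_\Lambda(c_d,\delta)\ge1/n$. Finally, $\epsilon\ge(c_d+\delta)/2$ gives
$$
n\le1+\frac{5\gamma}{c_d+\delta}\le6\max\Big\{1,\frac{\gamma}{c_d+\delta}\Big\},
$$
which proves the lower bound. ∎
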